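# A short proof of consistency for Bayesian level set estimation with Voronoi priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the consistency theorem of Gayraud and Rousseau for priors on densities that are constant on the tiles of a random Voronoi tessellation of a bounded planar set. Their analysis of perturbed tessellations is replaced by a count of signs on a fixed grid. If the number of tiles satisfies their tail condition, the posterior is strongly consistent at every density in the Kullback–Leibler support of the prior, with no tail condition on the heights. For a prior with full support, this covers every density with $\int f_0\log^+f_0<\infty$. The same count gives their entropy condition on convex domains, under their assumption on the heights. The Bayes estimate of the $\lambda$-level set is then consistent when $\{f_0=\lambda\}$ is a null set. Examples show that the restrictions left implicit in the original statement cannot be dropped.

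**Résumé**

Nous donnons une preuve élémentaire du théorème de Gayraud et Rousseau, fondée sur un dénombrement de signes sur une grille fixe. Sous leur condition de queue sur le nombre de cellules, la loi a posteriori converge en toute densité du support de Kullback–Leibler de la loi a priori.

**Key words:** posterior consistency, level sets, Voronoi tessellation, sign patterns.

**AMS subject classification:** Primary 62G20, 62C10; Secondary 62G07.

## 1 Introduction

This paper concerns the estimation of the level set
$$G_\lambda=\{x\in E: f_0(x)\ge\lambda\}$$
from independent observations $X^{(n)}=(X_1,\dots,X_n)$ with law $P_0$ and density $f_0$ on a bounded set $E\subset\mathbb R^2$. Frequentist estimates based on excess mass were studied by Hartigan (1987), Polonik (1995) and Tsybakov (1997). In the paper cited below as [GR], Gayraud and Rousseau take a Bayesian approach, with a Voronoi prior of the kind used by Heikkinen (1998). They show that the posterior is strongly consistent and deduce that the Bayes estimate of $G_\lambda$ is consistent. Gayraud and Rousseau (2005, 2007) are related articles; our comparisons refer to [GR].

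The proof in [GR] checks the two conditions of Barron, Schervish and Wasserman (1999). Most of the work goes into an entropy bound, obtained by moving the generating points slightly. The bisector of two close points is unstable, so the points must be clustered. One then has to estimate the displacement of each boundary, compare boundary strips with the areas of the clusters, and control the normalising constant.

We do not move the points. We record only how their distances compare at each node of a fixed grid. There are few possible records, and each one locates the tiles up to a set of very small area. This gives upper brackets for the *truncated* densities (Lemma 1). Truncated densities suffice to build tests, so consistency follows without the theorem of Barron *et al.* and without any bound on the heights. Apart from basic measure theory and probability, the only result we quote in the proof is Hoeffding's inequality.

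The ingredients are known. Inaba, Katoh and Imai (1994) count the Voronoi partitions of a finite set by comparing squared distances; see also Anthony (2026) and, for a different planar count, Devroye, Györfi and Lugosi (1996, p. 312). Making these comparisons linear is the usual lifting of Voronoi diagrams (Edelsbrunner and Seidel, 1986). Our test sets are of the type used by Yatracos (1985), and the passage from tests to posteriors is due to Schwartz (1965) and Barron (1988). Combinatorial complexity also underlies the work of Lugosi and Nobel (1996) on histograms and of Baraud and Birgé (2020) on a robust substitute for the posterior. For other models, Payne *et al.* (2017) treat Voronoi priors with boundedly many centres chosen among the covariates, and Bariletto and Walker (2026) remove prior tail conditions for Gaussian mixtures. Our contribution is the truncated bracket and the resulting proof.

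Section 2 describes the prior and the estimate. The results are stated in Section 3 and their assumptions are discussed in Section 4. Section 5 contains the whole proof. The appendix contains only counterexamples.

## 2 Definition of the Bayesian estimate

### 2.1 Construction of the prior

Let $\mu$ be Lebesgue measure and let $E$ be a Borel set with $\mu(E)>0$, contained in a closed square $Q$. Integrals with no indicated measure are taken over $E$ against $\mu$.

A *Voronoi prior* $\pi$ draws an integer $K$, distinct sites $\xi_1,\dots,\xi_K\in E$, and real numbers $\theta_2,\dots,\theta_K$. We put $\theta_1=0$. The tiles and the random density are
$$V_i=\{x\in E:\|x-\xi_i\|\le\|x-\xi_j\|\ \text{for all }j\},\qquad f=\frac{\sum_i e^{\theta_i}\mathbb 1_{V_i}}{\sum_i e^{\theta_i}\mu(V_i)}.\tag{1}$$
Write $d_{ij}=\|\xi_i-\xi_j\|$, and write $i\sim j$ when $V_i$ and $V_j$ share a boundary segment. Let $\mathcal S_k$ be the set of densities (1) with $K\le k$, and let $P_f$ be the law with density $f$. The posterior is
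$$\pi(B\mid X^{(n)})=\frac{\int_BR_n\,d\pi}{\int R_n\,d\pi},\qquad R_n(f)=\prod_{l=1}^n\frac{f(X_l)}{f_0(X_l)}.$$

### 2.2 Loss function and Bayes estimate

The loss is $L(G,G')=\mu(G\triangle G')$. Minimising its posterior expectation point by point gives the estimate of [GR],
$$\hat G^\pi_\lambda=\{y\in E:\pi(f(y)\ge\lambda\mid X^{(n)})\ge1/2\}.$$

## 3 Main results

Let $\mathcal D(f,g)=\|\sqrt f-\sqrt g\|_2$ and $\mathcal J(f,g)=\int f\log(f/g)$. Recall that $\mathcal D(f,g)^2\le\|f-g\|_1\le2\mathcal D(f,g)$. For a class $\mathcal F$ of densities, $\mathcal H(\mathcal F,\varepsilon)$ is the logarithm of the least number of nonnegative functions, each of integral at most $1+\varepsilon$, such that every $f\in\mathcal F$ lies a.e. below one of them. The conditions of Barron *et al.* (1999) are the following.

**A1** $\pi(\mathcal J(f_0,f)\le\varepsilon)>0$ for all $\varepsilon>0$.

**A2** For each $\gamma>0$ there are classes $\mathcal F_n$ and positive numbers $c_1,c_2,c_3,\varepsilon$, with $\varepsilon<\gamma^2/4$ and $c_3<((\gamma-\sqrt\varepsilon)^2-\varepsilon)/2$, such that for large $n$
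$$\pi(\mathcal F_n^c)\le c_1e^{-nc_2},\qquad\mathcal H(\mathcal F_n,\varepsilon)\le nc_3.$$

The assumptions of [GR] on the prior are C1–C3 below.

**C1** The support of $K$ is $\{3,4,\dots\}$, and for each $\tau>0$ there is $\rho>0$ such that, for large $n$,
$$\pi(K\ge\tau n/\log n)\le e^{-n\rho}.\tag{2}$$

**C2** Given $K$, the vector $\xi$ has a Lebesgue density on $E^K$.

**C3** Given $\xi$, the vector $(\theta_2,\dots,\theta_K)$ has a Lebesgue density. There are $\alpha,\beta,r>0$ such that, for large $n$ and uniformly in $\xi$ and $i\sim j$,
$$\pi(|\theta_i-\theta_j|>n^\beta d_{ij}^\alpha\mid\xi)\le e^{-nr}.$$

The proof in [GR] takes C2 and C3 to mean also that sets of positive Lebesgue measure have positive prior mass. We state the part of this that we need. It holds whenever the two densities are positive a.e.

**C4** (Full support.) Given $K=k\ge3$, every open subset of $(\mathbb R^2)^k\times\mathbb R^{k-1}$ that meets $E^k\times\mathbb R^{k-1}$ in positive Lebesgue measure has positive prior probability.

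**Proposition 1** *Let $\pi$ be a Voronoi prior.*

*(a) If C1 and C4 hold and $\int f_0\log^+f_0<\infty$, then A1 holds.*

*(b) If A1 and (2) hold, then for every $\varepsilon>0$*
$$\pi(\mathcal D(f_0,f)\le\varepsilon\mid X^{(n)})\longrightarrow1\qquad\text{a.s. }[P_0],\tag{3}$$
*and the convergence is exponentially fast.*

*(c) If C1–C3 hold and $E$ is convex, then A2 holds.*

**Proposition 2** *For any prior on densities, if (3) holds for all $\varepsilon>0$ and $\mu(f_0=\lambda)=0$, then*
$$L(\hat G^\pi_\lambda,G_\lambda)\longrightarrow0\qquad\text{a.s. }[P_0].$$

## 4 Remarks

### 4.1 Relation to the original statements

These are Propositions 1 and 2 of [GR], with four points made explicit. The proofs in [GR] rely on each of them, and the appendix shows that the statements are false if any one is omitted.

1. *Support.* Absolute continuity alone gives no lower bound on prior mass. Without C4, both A1 and (3) can fail.
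2. *Finite entropy.* The densities (1) are bounded, so $\int f_0\log^+f_0<\infty$ is necessary for A1. Without it, (3) can fail too.
3. *Convexity.* In [GR] the tiles are taken to be convex polygons. For a general bounded $E$, condition A2 can fail. We use convexity only in part (c).
4. *The level.* The hypothesis written $\mu(\partial G_\lambda)=0$ in [GR] is used there as $\mu(f_0=\lambda)=0$. A null topological boundary is not enough.

### 4.2 Generality of the conditions

Parts (a) and (b) give more than the original consistency theorem, since they do not use the tail bound in C3. For instance, let the sites form a Poisson process with a.e. positive, integrable intensity, conditioned on $K\ge3$. Then $\pi(K\ge k)\le C^k/k!$ for some $C$, which gives (2). Any positive conditional density for $\theta$, however heavy its tails, then yields (3) at every $f_0$ of finite entropy.

## 5 Proofs

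### 5.1 Proof of Proposition 1

Parts (b) and (c) both rest on the following lemma. We write $x\wedge y=\min(x,y)$.

**Lemma 1** *Let $a\ge1$, $n\ge2$ and $1\le k\le n$ be integers. There is a family $\mathcal U$ of at most $n^{40ak}$ functions such that every $f\in\mathcal S_k$ has some $u\in\mathcal U$ with*
$$u\ge f\wedge n^a\ \text{ a.e.},\qquad\int\big(u-(f\wedge n^a)\big)\le3\mu(Q)/n.\tag{4}$$

*Proof.* Cut $Q$ into $m\times m$ equal closed squares, called pixels, where $m=n^{a+3}$. Given $f$, assign a pixel to the site $\xi_i$ if its four corners are strictly closer to $\xi_i$ than to any other site. Half-planes are convex, so the same then holds on the whole pixel, and $f=f(\xi_i)$ on its intersection with $E$. On such a pixel, let $u$ be $f(\xi_i)\wedge n^a$ rounded up to a multiple of $1/n$. On unassigned pixels, let $u=n^a$.

An unassigned pixel meets one of the at most $n^2/2$ bisectors. A line meets at most $3m$ pixels: three per column or three per row, according to its slope. The integral in (4) is therefore at most
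$$\frac{\mu(Q)}n+n^a\cdot\frac{n^2}2\cdot3m\cdot\frac{\mu(Q)}{m^2}\le\frac{3\mu(Q)}n.$$

We now count the functions $u$. Given $K$, the assignment of pixels is determined by the signs of
$$\|z-\xi_i\|^2-\|z-\xi_j\|^2=w_i-w_j-2\langle z,\xi_i-\xi_j\rangle,\qquad w_i=\|\xi_i\|^2,$$
for $i<j$ and $z$ a node of the grid. These are $N=(m+1)^2K(K-1)/2$ fixed linear forms in $(\xi,w)\in\mathbb R^{3K}$.

Let $\sigma(N,D)$ be the largest number of sign vectors in $\{-,0,+\}^N$ taken by $N$ linear forms on $\mathbb R^D$. The sign classes of the first $N-1$ forms are convex. A nonzero last form splits a class into at most three, and does so only if its kernel meets that class. Hence
$$\sigma(N,D)\le\sigma(N-1,D)+2\sigma(N-1,D-1),\qquad\sigma(0,D)=\sigma(N,0)=1,$$
and induction gives $\sigma(N,D)\le(2N+1)^D$.

Here $2N+1\le4m^2n^2\le n^{2a+10}$. There are at most $k$ choices for $K$, and at most $n^{a+1}$ choices for each rounded value. Thus
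$$|\mathcal U|\le k\,n^{(a+1)k}\,n^{3k(2a+10)}\le n^{40ak}.\qquad\square$$

**1. Part (a): condition A1.** For bounded $\varphi$, put $g_\varphi=e^\varphi/\int e^\varphi$. We first show that, for $\varphi$ continuous on $Q$ and $\eta>0$,
$$\pi\big(\|\log f-\log g_\varphi\|_{L^\infty(E)}\le4\eta\big)>0.\tag{5}$$

Choose $\delta$ so that $|\varphi(x)-\varphi(y)|\le\eta$ when $\|x-y\|\le\delta$. Take a grid of open squares in $Q$ of diameter at most $\delta$, and let $Q_1,\dots,Q_k$ be those that meet $E$ in positive measure. For a fine enough grid, $k\ge3$. By C1 and C4, the event
$$K=k,\qquad\xi_i\in Q_i\ \text{ and }\ |\theta_i+\varphi(\xi_1)-\varphi(\xi_i)|<\eta\ \text{ for all }i$$
has positive probability. On this event, almost every $x\in E$ is within $\delta$ of its nearest site. So $\psi=\sum_i(\theta_i+\varphi(\xi_1))\mathbb 1_{V_i}$ satisfies $|\psi-\varphi|\le2\eta$ a.e. Since $f=g_\psi$, this proves (5).

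On the event in (5) we have $\mathcal J(f_0,f)\le\mathcal J(f_0,g_\varphi)+4\eta$. It remains to make
$$\mathcal J(f_0,g_\varphi)=\int f_0\log f_0-\int f_0\varphi+\log\int e^\varphi$$
small with $\varphi$ continuous. Let $\varphi_M$ be $\log f_0$ clipped to $[-M,M]$. Then $|f_0\varphi_M|\le|f_0\log f_0|$ and $e^{\varphi_M}\le1+f_0$, and both bounds are integrable. By dominated convergence, $\mathcal J(f_0,g_{\varphi_M})\to0$ as $M\to\infty$. Each $\varphi_M$ is an a.e. limit of continuous functions on $Q$ bounded by $M$, so a second application of dominated convergence finishes the proof. $\square$

**2. Part (b): consistency.** Fix $t>0$ and put
$$B=\{f:\|f-f_0\|_1>6t\},\qquad k_n=\lfloor t^2n/(40\log n)\rfloor.$$
For large $n$, Lemma 1 with $a=1$ and $k=k_n$ gives a family $\mathcal U$ of size at most $e^{nt^2}$. For $u\in\mathcal U$, let $T_u=\{u<f_0\wedge n\}$.

Take $f\in B\cap\mathcal S_{k_n}$ and its bracket $u$. Almost everywhere on $T_u$ we have $f\wedge n\le u<n$, and therefore $f\le u$. Since $\int(f_0-f)_+=\frac12\|f-f_0\|_1>3t$, it follows from (4) that
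$$P_0(T_u)-P_f(T_u)\ge\int\big((f_0\wedge n)-u\big)_+\ge\int(f_0-f)_+-\int(f_0-n)_+-\frac{3\mu(Q)}n\ge2t\tag{6}$$
for large $n$, uniformly in $f$.

Let $\Omega_n$ be the event that, for every $u\in\mathcal U$, the proportion of observations in $T_u$ exceeds $P_0(T_u)-t$. Hoeffding's (1963) inequality says that a binomial proportion from $n$ trials deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-2nt^2}$. A union bound and (6) give, respectively,
$$P_0^n(\Omega_n^c)\le e^{-nt^2},\qquad P_f^n(\Omega_n)\le e^{-2nt^2}\quad\text{for }f\in B\cap\mathcal S_{k_n}.$$
By Fubini's theorem and (2), with $4c=\min(2t^2,\rho)$,
$$\mathbb E_0\Big[\mathbb 1_{\Omega_n}\int_BR_n\,d\pi\Big]\le\int_BP_f^n(\Omega_n)\,d\pi(f)\le e^{-2nt^2}+e^{-n\rho}\le2e^{-4cn}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$ the event $\Omega_n$ occurs and $\int_BR_n\,d\pi\le e^{-3cn}$.

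For each $f$ with $\mathcal J(f_0,f)\le c$, the strong law gives $e^{2cn}R_n(f)\to\infty$ a.s. These $f$ have positive prior mass by A1. Fubini's theorem and Fatou's lemma then give $e^{2cn}\int R_n\,d\pi\to\infty$ a.s.

Hence, almost surely, $\pi(B\mid X^{(n)})\le e^{-cn}$ for large $n$. Taking $6t=\varepsilon^2$ proves (3). $\square$

**3. Part (c): condition A2.** This part is not needed for consistency. Given $\gamma$, choose any $\varepsilon$ and $c_3$ allowed in A2. Fix an integer $a>2(\beta+1)/\alpha$ and set
$$k_n=\lfloor c_3n/(40a\log n)\rfloor,\qquad\mathcal F_n=\{f\in\mathcal S_{k_n}:f\le n^a\text{ a.e.}\}.$$
Lemma 1 gives $\mathcal H(\mathcal F_n,\varepsilon)\le nc_3$ for large $n$. By C1 and C3, outside an event of probability at most $e^{-n\rho}+n^2e^{-nr}$,
$$K\le k_n\le n\quad\text{and}\quad|\theta_j-\theta_l|\le n^\beta d_{jl}^\alpha\ \text{ for all }j\sim l.\tag{7}$$
It suffices to show that (7) implies $f\le n^a$ a.e. As in [GR], we add up (7) along a chain of neighbours.

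Let $M=\operatorname{diam}E$ and $h=n^{-(\beta+1)/\alpha}$. By convexity, $E_i=\xi_i+h(E-\xi_i)$ lies in $E$. For almost every $x\in E_i$, the segment $(\xi_i,x]$ lies in the interior of $E$ and avoids the finitely many points equidistant from three sites. The tiles are convex, so the segment changes tile fewer than $n$ times, each time passing between neighbours $j\sim l$. At the crossing point $y$,
$$\|y-\xi_j\|=\|y-\xi_l\|\le\|y-\xi_i\|\le hM,$$
so $d_{jl}\le2hM$. Then (7) gives
$$|\log f(x)-\log f(\xi_i)|\le n^{\beta+1}(2hM)^\alpha=(2M)^\alpha.$$
Integrating $f$ over $E_i$ yields $1\ge f(\xi_i)\,e^{-(2M)^\alpha}h^2\mu(E)$. By the choice of $a$, we get $f(\xi_i)\le n^a$ for all $i$ once $n$ is large. $\square$

### 5.2 Proof of Proposition 2

This is the argument of [GR], written with the weighted symmetric difference that is usual for level sets (see Rigollet and Vert, 2009).

If $y\in\hat G^\pi_\lambda\triangle G_\lambda$, then with posterior probability at least $1/2$ exactly one of $f(y)$ and $f_0(y)$ is $\ge\lambda$. In that case $|f(y)-f_0(y)|\ge|f_0(y)-\lambda|$. Integrating over $y$,
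$$\int_{\hat G^\pi_\lambda\triangle G_\lambda}|f_0-\lambda|\le2\,\mathbb E^\pi\big[\|f-f_0\|_1\mid X^{(n)}\big].$$
The right side tends to $0$ a.s., by (3) and the bound $\|f-f_0\|_1\le2$. So, almost surely, for every $\delta>0$,
$$\limsup_nL(\hat G^\pi_\lambda,G_\lambda)\le\mu(|f_0-\lambda|\le\delta).$$
As $\delta\downarrow0$, this bound decreases to $\mu(f_0=\lambda)=0$. $\square$

## 6 Appendix: Counterexamples for Section 4.1

Let $Z$ be a real random variable with a density and an exponential moment. Define the prior $\pi_Z$ as follows. The number $K$ is Poisson conditioned on $K\ge3$, the sites are independent and uniform on $E$, and
$$\theta_i=\frac{Z_i}K\Big(1\wedge\min_{j\ne l}d_{jl}\Big),\qquad i\ge2,$$
where the $Z_i$ are independent copies of $Z$. This prior satisfies C1–C3 with $\alpha=\beta=1$. It satisfies C4 if the density of $Z$ is positive.

**1. Support.** If $Z$ is uniform on $[-1,1]$, then $f\le e^2/\mu(E)$ a.e. under $\pi_Z$. So A1 and (3) fail for any $f_0$ that exceeds this bound on a set of positive measure.

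**2. Finite entropy.** Let $E=[0,1]^2$ and $\int f_0\log^+f_0=\infty$. Put $\varepsilon=\|f_0-1\|_1/2$ and $B=\{f:\|f-f_0\|_1>\varepsilon\}$. Take $Z$ centred Gaussian with a variance so small that $\pi_Z(B\mid\xi)\ge1/2$ for all $\xi$. This is possible because $\mathbb E[\max_i|\theta_i|\mid\xi]\le\mathbb E|Z|$. Let $\pi_1$ keep the law of $\xi$ and condition $\theta$, given $\xi$, on $B$. It still satisfies C1–C3.

For $\varphi=\log(1+\frac\varepsilon4(f_0\wedge M))$ we have $g_\varphi\in B$, and $\int f_0\log g_\varphi\to\infty$ as $M\to\infty$. Approximating $\varphi$ by continuous functions and applying (5) to $\pi_Z$, we get $\pi_1(\int f_0\log f>j)>0$ for all $j$. By the strong law and Fatou's lemma, the marginal likelihood $m_{1,n}=\int\prod_lf(X_l)\,d\pi_1$ satisfies $n^{-1}\log m_{1,n}\to\infty$ a.s. So there are constants $b_n\to\infty$ with $P_0^n(m_{1,n}\ge e^{2nb_n})\to1$.

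Now let $Z'$ have density proportional to
$$\exp\Big(-|z|-\sup_{n\ge1}\,n(2|z|-b_n)_+\Big),$$
which is positive everywhere. Since $f\le\exp(2\max_i|\theta_i|)$, Jensen's inequality bounds the marginal likelihood of $\pi_{Z'}$ by $\mathbb Ee^{2n|Z'|}\le Ce^{nb_n}$. The prior $(\pi_1+\pi_{Z'})/2$ satisfies C1–C4, yet its posterior mass on $B$ tends to $1$ in probability. So (3) fails.

**3. Convexity.** Let $E=\bigcup_{j\ge1}D_j$, where $D_j$ is the disc with centre $(4^{-j},0)$ and radius $4^{-j}/10$. Under $\pi_1$, take $K=3$, choose $j\ge2$ with probability proportional to $1/(j\log^2j)$, and draw $\xi$ uniformly from $D_{j-1}\times D_j\times D_{j+1}$. The tiles are $\bigcup_{l<j}D_l$, $D_j$ and $\bigcup_{l>j}D_l$. No two of them touch, so the inequality in C3 imposes nothing. Give $\theta$ a density supported where $P_f(D_j)\ge1/2$.

With $Z$ Gaussian, $\pi=(\pi_1+\pi_Z)/2$ satisfies C1–C4. A nonnegative function of integral at most $1+\varepsilon$ has mass at least $1/2$ on at most $2(1+\varepsilon)$ discs. Thus, if $\mathcal H(\mathcal F_n,\varepsilon)\le nc_3$, the class $\mathcal F_n$ accounts for at most $2(1+\varepsilon)e^{nc_3}$ values of $j$. The remaining values give $\pi(\mathcal F_n^c)\ge c/n$ for some $c>0$, so A2 fails.

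**4. The level.** On $E=[0,1]^2$, let $f_0=\lambda=1$, and let the prior draw $f(x)=1+s(2x_1-1)$ with $s$ uniform on $(0,1)$. Condition A1 holds. So does A2, because the family is totally bounded in the uniform norm. These two conditions imply (3), by Theorem 1 of Barron *et al.* (1999). The set $G_\lambda=E$ has a null topological boundary, but $\hat G^\pi_\lambda=\{x_1\ge1/2\}$ for every $n$, so the loss is always $1/2$.

## References

Anthony, M. (2026) Counting and covering in nearest-neighbour representations of Boolean functions. arXiv:2609.23094.

Baraud, Y., Birgé, L. (2020) Robust Bayes-like estimation: Rho-Bayes estimation. *Ann. Statist.*, **48**, 3699–3720.

Bariletto, N., Walker, S.G. (2026) Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Barron, A. (1988) The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois.

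Barron, A., Schervish, M.J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Devroye, L., Györfi, L. and Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition.* New York: Springer.

Edelsbrunner, H., Seidel, R. (1986) Voronoi diagrams and arrangements. *Discrete Comput. Geom.*, **1**, 25–44.

[GR] Gayraud, G., Rousseau, J. Nonparametric Bayesian estimation of level sets. Preprint, CREST.

Gayraud, G., Rousseau, J. (2005) Rates of convergence for a Bayesian level set estimation. *Scand. J. Statist.*, **32**, 639–660.

Gayraud, G., Rousseau, J. (2007) Consistency results on nonparametric Bayesian estimation of level sets using spatial priors. *Test*, **16**, 90–108.

Hartigan, J.A. (1987) Estimation of a convex density contour in two dimensions. *J. Am. Statist. Ass.*, **82**, 267–270.

Heikkinen, J. (1998) Curve and surface estimation using dynamic step functions. In *Practical Nonparametric and Semiparametric Bayesian Statistics*, 255–272. New York: Springer.

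Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Am. Statist. Ass.*, **58**, 13–30.

Inaba, M., Katoh, N. and Imai, H. (1994) Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proc. 10th ACM Symposium on Computational Geometry*, 332–339.

Lugosi, G., Nobel, A. (1996) Consistency of data-driven histogram methods for density estimation and classification. *Ann. Statist.*, **24**, 687–706.

Payne, R.D., Guha, N., Ding, Y. and Mallick, B.K. (2017) A conditional density estimation partition model using logistic Gaussian processes. arXiv:1703.06978.

Polonik, W. (1995) Measuring mass concentrations and estimating density contour clusters: an excess mass approach. *Ann. Statist.*, **23**, 855–881.

Rigollet, P., Vert, R. (2009) Optimal rates for plug-in estimators of density level sets. *Bernoulli*, **15**, 1154–1178.

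Schwartz, L. (1965) On Bayes procedures. *Z. Wahrsch. Verw. Gebiete*, **4**, 10–26.

Tsybakov, A.B. (1997) On nonparametric estimation of density level sets. *Ann. Statist.*, **25**, 948–969.

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, **13**, 768–774.
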